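# Exact posterior convergence rates of a coarsened Dirichlet mixture for compositional data when the density has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

The coarsened mixture of Barrientos, Jara & Wehrhahn on the $d$-dimensional simplex is nearly minimax at strictly positive densities of Hölder regularity at most one. We show that positivity cannot be dropped when $d\ge2$. Consider a Lipschitz density that vanishes on a set of positive volume, but not on the whole face where the last part is zero. Under their prior, with a baseline density bounded above and away from zero, the Hellinger rate is exactly $(\log n/n)^{1/(2d+2)}$, however smooth the density. No prior on the degree improves the exponent. If the boundary of the zero set has volume zero, the posterior is also inconsistent in the supremum norm, and it overestimates the mean of the last part by the exact order $(\log n/n)^{1/(d+1)}$. We give examples, including Dirichlet densities, in which relabelling the parts changes the exponent of the rate.

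**Keywords:** Simplex, Bernstein polynomials, Posterior lower bounds.

## 1 Introduction

Random Bernstein polynomials are a standard way of placing a prior on densities with bounded support (Petrone, 1999; Ghosal, 2001). Barrientos et al. (2015) carried them over to the simplex $\Delta_d=\{y\in[0,1]^d:\sum_{i=1}^d y_i\le1\}$. For $\alpha$-Hölder densities, $\alpha\le2$, they obtained the posterior rate $n^{-\alpha/(2\alpha+2d)}$ up to logarithms. On the interval and the square, Kruijer & Van der Vaart (2008) reached the minimax exponent $\alpha/(2\alpha+d)$, for $\alpha\le1$, by averaging the basis functions in blocks. Barrientos et al. (2016) adapted this coarsening to $\Delta_d$ and gave the same exponent for strictly positive densities.

Their construction has a feature with no counterpart on the interval or the square. Write $y_{d+1}=1-\sum_{i=1}^dy_i$, and call $\Sigma=\{y\in\Delta_d:y_{d+1}=0\}$ the reference face. Cubical blocks of indices overflow the simplex along $\Sigma$, and each index that falls outside is assigned the uniform density. Hence mass placed near $\Sigma$ raises the mixture everywhere. A positive density absorbs this floor. If the true density has zeros, the posterior must raise the degree to lower the floor, and it then overfits throughout the support.

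Several related results are known. Scricciolo (2007) obtained the rate $(\log n/n)^{\alpha/(2\alpha+1)}$ for Dirichlet histograms. Rousseau (2010) showed that beta mixtures with freely located kernels adapt to every Hölder regularity. Lower bounds on posterior rates were obtained by comparing prior masses in Castillo (2008) and Scricciolo (2015). Castillo & Rousseau (2015) showed that adaptive histogram priors can bias linear functionals. On the simplex, Bertin et al. (2023) studied when Dirichlet kernel estimators are minimax. To our knowledge, no published result treats the model of Barrientos et al. (2016) at densities with zeros.

We determine the cost of the overflow. Suppose that $\sqrt f$ is Lipschitz, that $f$ is not identically zero on $\Sigma$ and is not itself one of the mixtures, and that $\{f\le h\}$ has volume of order $h^\tau$, with $0\le\tau\le1$. Under the prior conditions of Section 2, the exact Hellinger rate is
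$$(\log n/n)^{(1+\tau)/(2d+2+2\tau)}.$$
For $\tau<1$ this is polynomially slower than $n^{-1/(d+2)}$, the minimax rate for densities with a Lipschitz square root (see Birgé, 1986; Yang & Barron, 1999). For $\tau=0$ the exponent is $1/(2d+2)$, the very one that coarsening was designed to improve at $\alpha=1$. We show that the loss occurs for every prior on the degree, and that renormalizing the blocks removes it. When $f$ vanishes on a region with null boundary, we also find the leading term of the bias in the mean of the last part.

## 2 The coarsened mixture model and its limits

Let $d\ge2$ and write the degree as $k=m^2$, $m\in\mathbb N$. We count indices from zero and write $|j|=\sum_i j_i$. For $j\in\mathbb N_0^d$ with $|j|\le m-1$, put $x_j=j/m$ and $B_j=x_j+(0,1/m]^d$. There are at most $m^d$ such $j$.

Block $j$ consists of the $m^d$ indices $l=mj+s$, $s\in\{0,\dots,m-1\}^d$. If $|l|\le k-1$, the index $l$ carries the Dirichlet density with parameters $(l_1+1,\dots,l_d+1,k-|l|)$. Otherwise it *overflows* and carries the uniform density $d!$. The kernel $\phi_j$ is the average of the densities in block $j$.

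Let $\lambda_j$ be the proportion of overflowing indices in block $j$. Let $(T_1,\dots,T_{d+1})$ be multinomial with $k-1$ trials and probabilities $(y_1,\dots,y_{d+1})$, and put
$$u_j(y)=\Pr(\lfloor T_i/m\rfloor=j_i,\ i=1,\dots,d),\qquad \kappa=m^{-d}k(k+1)\cdots(k+d-1).$$
Then $\sum_ju_j=1$, $m^d\le\kappa\le d!\,m^d$, and $\phi_j=\kappa u_j+d!\,\lambda_j$. The mixture of Barrientos et al. (2016) is
$$p=p_{m,w}=\sum_jw_j\phi_j=\kappa\sum_jw_ju_j+d!\,\lambda,\qquad \lambda=\sum_jw_j\lambda_j. \tag{1}$$
Here $m\sim\rho$ and $w_j=G(B_j)$, with $G\sim DP(MG_0)$ independent of $m$. Thus $w$ given $m$ is Dirichlet with parameters $a_j=MG_0(B_j)$. For comparison, the *renormalized model* uses the kernels $\kappa u_j/(1-\lambda_j)$, which average over the non-overflowing indices only.

Let $f$ be a density on $\Delta_d$ with distribution $F$, and set
$$H^2(p,f)=\int(\sqrt p-\sqrt f)^2,\qquad V(h)=\operatorname{vol}\{y\in\Delta_d:f(y)\le h\}.$$
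Our first theorem identifies the approximation error caused by the overflow.

**Theorem 1.**

*(i) Let $\sqrt f$ be $\alpha$-Hölder, $\alpha\in(0,1]$. There is a constant $C$ such that for every $m$ some $w$ satisfies $f\le Cp_{m,w}$ and*
$$H^2(p_{m,w},f)\le C\{m^{-2\alpha}+m^{-1}V(C/m)\}.$$
*The second term can be omitted if $f=0$ on $\Sigma$, or if the renormalized model is used.*

*(ii) Let $f$ be continuous, not identically zero on $\Sigma$, and not of the form (1). There is $c>0$ such that, for all $m$ and $w$,*
$$H^2(p_{m,w},f)\ge c\,m^{-1}V(c/m).$$

The weights in (i) are not $F(B_j)$. Theorem 1 of Barrientos et al. (2016) states that those weights give uniform approximation, but this fails for $d\ge2$. Take $f=d!$ and $y=(1,0,\dots,0)$. Only $j=(m-1,0,\dots,0)$ has $u_j(y)\ne0$. For this index $F(B_j)=m^{-d}$, and $\lambda=O(1/m)$. Hence $p_{m,w}(y)\to1\neq d!$. We do not use that theorem.

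For $\tau\ge0$, the lower bounds use the following condition.

**(Z$_\tau$)** The density $f$ is continuous, not identically zero on $\Sigma$, and not of the form (1), and $V(h)\asymp h^\tau$ for $0<h\le1$.

When $\tau=0$, the last requirement says that $\{f=0\}$ has positive volume. Then $f$ is not a polynomial, so it is automatically not of the form (1). The next theorem shows that tuning the prior does not avoid the loss.

**Theorem 2.** *Assume (Z$_\tau$). There are $c,C>0$, depending only on $f$, such that*
$$\Pi\left\{H(p,f)\le c\,n^{-(1+\tau)/(2d+2+2\tau)}\ \middle|\ m,Y_1,\dots,Y_n\right\}\le Cn^{-d/(d+1+\tau)}$$
*for all $n$ and $m$, all $M\in(0,n]$, all $G_0$ with a positive density, and all $Y_1,\dots,Y_n\in\Delta_d$.*

The bound is uniform in $m$ and in the data. It therefore holds under every $\rho$, and also when $m$, $M\le n$ and $G_0$ are chosen from the data.

From now on $Y_1,\dots,Y_n$ are independent with density $f$. An event holds *with high probability* if its posterior probability tends to one in $F^n$-probability. We impose the following condition on the prior.

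**(P)** The mass $M>0$ is fixed, $G_0$ has a density bounded above and away from zero on $\Delta_d$, and $c_1e^{-\beta_1m^d}\le\rho(m)\le c_2e^{-\beta_2m^d}$ for positive constants $c_1,c_2,\beta_1,\beta_2$.

This is the prior of Barrientos et al. (2016), except that they require only strict positivity of the density of $G_0$. For $\gamma>0$ put
$$m_n=\lceil(n/\log n)^{1/(d+\gamma)}\rceil,\qquad \epsilon_n=(\log n/n)^{\gamma/(2d+2\gamma)}.$$

**Theorem 3.** *Assume (P), and let $\sqrt f$ be $\alpha$-Hölder, $\alpha\in(0,1]$.*

*(i) Suppose that $V(h)=O(h^\tau)$ as $h\to0$, for some $\tau\geq0$, and put $\gamma=\min(2\alpha,1+\tau)$. For some $C$, with high probability, $m\le Cm_n$ and $H(p,f)\le C\epsilon_n$. The same holds with $\gamma=2\alpha$ if $f$ is strictly positive, if $f=0$ on $\Sigma$, or if the renormalized model is used.*

*(ii) Suppose that (Z$_\tau$) holds with $1+\tau\le2\alpha$, and put $\gamma=1+\tau$. Let $U\subset\Delta_d$ be an open ball with $\inf_Uf>0$. For some $c,C>0$, with high probability,*
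$$cm_n\le m\le Cm_n,\qquad c\epsilon_n\le H(p,f)\le C\epsilon_n,\qquad \int_U|p-f|\ge \frac{c\,\epsilon_n}{\sqrt{\log n}}.$$

Under (P), part (i) recovers Theorem 2 of Barrientos et al. (2016) and improves it by a factor $\sqrt{\log n}$. Part (ii) gives the Hellinger rate exactly and the $L_1$ rate within a factor $\sqrt{\log n}$. Its last inequality shows that the loss is not confined to the zeros of $f$ or to $\Sigma$. We note three consequences.

*A threshold at regularity one half.* Let $f\propto\exp\{-1/(y_1-1/2)\}$ for $y_1>1/2$ and $f=0$ elsewhere. Its square root is infinitely differentiable, yet the exact rate is $(\log n/n)^{1/(2d+2)}$. Part (i) always applies with $\tau=0$. So the prior attains $(\log n/n)^{\alpha/(2\alpha+d)}$ at every density with an $\alpha$-Hölder square root if and only if $\alpha\le1/2$.

*Dependence on the labels.* Exchange the parts $y_1$ and $y_{d+1}$ in this example. The new density vanishes on $\Sigma$, so the same data now give a rate of at most $(\log n/n)^{1/(d+2)}$. For three-part compositions the two exponents are $1/6$ and $1/4$.

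*Dirichlet densities.* The Dirichlet$(a,1,\dots,1)$ density with $a\ge3$ has a Lipschitz square root and $V(h)\asymp h^{1/(a-1)}$. It is not of the form (1). Indeed, its zeros would force $m\ge2$ and $\lambda=0$, and its value at $(1,0,\dots,0)$ would then force positive weight on the block $(m-1,0,\dots,0)$, which overflows. Its exact rate is therefore $(\log n/n)^{a/\{2(a-1)d+2a\}}$. The Dirichlet$(1,\dots,1,a)$ density is recovered at the polynomially faster rate $(\log n/n)^{1/(d+2)}$.

The last theorem describes where the misplaced mass comes from. The posterior removes it from a thin layer along $\Sigma$ and places it in the zero set.

**Theorem 4.** *Assume (P). Let $\sqrt f$ be $1/2$-Hölder, as is the case for every Lipschitz $f$, and let $f$ be not identically zero on $\Sigma$. Suppose that $Z=\{f=0\}$ has positive volume and that its boundary has volume zero. There are $c,C>0$ such that, for every $\varepsilon>0$, the following hold with high probability:*

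*(i)* $c(\log n/n)^{1/(d+1)}\le\lambda\le C(\log n/n)^{1/(d+1)}$;

*(ii)* $\displaystyle\left|\frac1\lambda\int y_{d+1}\{p(y)-f(y)\}\,dy-d!\int_Zy_{d+1}\,dy\right|\le\varepsilon$;

*(iii)* $\sup\{f(y)-p(y):y\in\Delta_d,\ y_{d+1}\le d/m\}\ge c$.

Thus the posterior is inconsistent in the supremum norm. It also overestimates the mean of the last part by the exact order $(\log n/n)^{1/(d+1)}$, although the sample mean has error $O_P(n^{-1/2})$. The coverage of an equal-tailed credible interval for this mean, at any fixed level, tends to zero.

## 3 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $m$, $w$ or the data. We write $P$ for the distribution with density $p$, and use $H^2(p,f)\le\|p-f\|_1\le2H(p,f)$.

### 3.1 Proof of Theorem 1

We first collect some properties of the kernels. If $\lfloor T_i/m\rfloor=j_i$, then $|T_i-(k-1)y_i|\ge k|y_i-j_i/m|-m$. Hoeffding's inequality, applied to the coordinate with the largest discrepancy, gives
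$$u_j(y)\le C\exp(-cm^2\|y-x_j\|^2). \tag{2}$$
Consequently,
$$\int_{\|y-x_j\|\geq R/m}\kappa u_j\le CR^{-2},\qquad \sum_ju_j(y)\|y-x_j\|^2\le Cm^{-2}. \tag{3}$$

Call $r_j=m-|j|\ge1$ the depth of block $j$. Each depth contains at most $m^{d-1}$ blocks. The index $mj+s$ overflows exactly when $|s|\ge mr_j$. There are $\binom{m+d-1}{d}$ vectors $s$ with $|s|<m$, and $\binom md$ with $|s|\ge(d-1)m$. Therefore
$$1-\lambda_j\ge1/d!,\qquad \lambda_j=0\ \text{ if }r_j\ge d,\qquad \lambda_j\ge d^{-d}\ \text{ if }r_j<d\le m. \tag{4}$$

Let $S_\delta=\{y\in\Delta_d:y_{d+1}\le\delta/m\}$. On the event defining $u_j$ we have $m(r_j-d)\le T_{d+1}\le mr_j$. For fixed $0<\delta<\delta'$, the Chernoff bounds for the binomial variable $T_{d+1}$ give
$$\sum_{r_j\ge d+\delta'}u_j\le Ce^{-cm}\ \text{ on }S_\delta,\qquad \sum_{r_j\le\delta}u_j\le Ce^{-cm}\ \text{ off }S_{\delta'}. \tag{5}$$

*Part (i).* Put $b_j(h)=\{f(x_j)-h\}_++m^{-2\alpha}$. The map $h\mapsto d!\,\kappa^{-1}\sum_j\lambda_jb_j(h)$ is continuous and nonincreasing on $[0,\infty)$. By (4) it takes values in $[0,C/m]$, so it has a fixed point $h\le C/m$. If $f=0$ on $\Sigma$, then $f(x_j)\le Cm^{-2\alpha}$ whenever $\lambda_j>0$, and hence $h\le Cm^{-2\alpha}$. At the fixed point,
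$$q:=\kappa^{-1}\sum_jb_j(h)\phi_j=\sum_jb_j(h)u_j+h=\sum_j\{(f(x_j)\vee h)+m^{-2\alpha}\}u_j. \tag{6}$$

The Hölder constant of $\sqrt{f\vee h}$ is at most that of $\sqrt f$. By Minkowski's and Jensen's inequalities and (3),
$$\left|\sqrt{q(y)}-\sqrt{f(y)\vee h}\right|\le m^{-\alpha}+C\Big\{\sum_ju_j(y)\|y-x_j\|^{2\alpha}\Big\}^{1/2}\le Cm^{-\alpha}.$$
Since $q\ge m^{-2\alpha}$, it follows that $f\le Cq$. Moreover, $q\le C$ and
$$\|\sqrt q-\sqrt f\|_2^2\le Cm^{-2\alpha}+2hV(h).$$
The density $q/\int q$ has the form (1), and its Hellinger distance from $f$ is at most $2\|\sqrt q-\sqrt f\|_2$. This proves (i) for model (1). For the renormalized model, define $q$ by the last expression in (6) with $h=0$.

*Part (ii).* We claim that, for fixed $\delta\in(0,1/2]$ and uniformly in $w$,
$$P(S_\delta)\le d^d\lambda+2(2\delta)^dP(S_{d+1})+o(1/m). \tag{7}$$
For large $m$, blocks of depth less than $d$ have total weight at most $d^d\lambda$, by (4). Blocks of depth greater than $d$ contribute an exponentially small amount to $P(S_\delta)$, by (5). A block of depth $d$ puts at least half of its mass in $S_{d+1}$, again by (5), so these blocks have total weight at most $2P(S_{d+1})$.

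It remains to bound the mass that a block of depth $d$ puts in $S_\delta$. Its indices with $k-1-|l|\ge2\delta m$ contribute an exponentially small amount, by the Chernoff bound. For the other indices,
$$d-1+\sum_i(m-1-s_i)=k-1-|l|<2\delta m,$$
so $1\le m-s_i<2\delta m$ for every $i$. They make up a proportion at most $(2\delta)^d$ of the block. This proves (7).

By continuity of $f$, for every fixed $\delta>0$,
$$mF(S_\delta)\to\sigma\delta,\qquad \sigma=\int_{\Delta_{d-1}}f(z,1-|z|)\,dz>0. \tag{8}$$
For every set $A$ we have $F(A)\le2P(A)+2H^2$ and $P(A)\le2F(A)+2H^2$. Suppose that $H^2\le\eta/m$ and $\lambda\le\eta/m$, with $\eta\le1$. For large $m$ we get $mP(S_{d+1})\le K:=2\sigma(d+1)+3$, and then (7) and (8) give
$$\sigma\delta\le(2d^d+2)\eta+4(2\delta)^dK+o(1).$$
Since $d\ge2$, we can choose $\delta$, and then $\eta$, so that this is false for all $m\ge m_0$.

For such $m$, either $H^2>\eta/m$ or $p\ge\eta/m$ everywhere. In the second case $(\sqrt p-\sqrt f)^2\ge\eta/(4m)$ on $\{f\le\eta/(4m)\}$. As $V\le1$, both cases give the stated bound. The mixtures with $m<m_0$ form a compact set that does not contain $f$, so they are covered by decreasing $c$. ∎

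### 3.2 Proof of Theorem 2

In the next two lemmas, $f$ is continuous and $U\subset\Delta_d$ is an open ball with $\inf_Uf>\min f$. We write $U'$ for the concentric ball of half the radius.

**Lemma 1.** *There are $\eta>0$ and $m_0$ such that, if $m\ge m_0$ and $\|p_{m,w}-f\|_1\le\eta$, then at least $\eta m^d$ indices satisfy $x_j\in U$ and $w_j\ge\eta m^{-d}$. The same holds in the renormalized model.*

*Proof.* Put $3\zeta=\inf_Uf-\min f$ and take $\eta<\int(\min f+\zeta-f)_+$. Since $p\ge d!\,\lambda$, this forces $d!\,\lambda\le\min f+\zeta$.

Suppose that there are fewer than $\eta m^d$ such indices. Remove from $U'$ the balls of radius $R/m$ around their points $x_j$. The remaining set $E$ has volume at least $\operatorname{vol}(U')-\eta(2R)^d$. For large $m$, it lies at distance at least $R/m$ from every $x_j$ with $w_j\ge\eta m^{-d}$. The other weights sum to at most $\eta$. By (1) and (3),
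$$\eta\ge\int_E(f-p)\ge2\zeta\{\operatorname{vol}(U')-\eta(2R)^d\}-\eta-CR^{-2}.$$
This is false if $R$ is chosen large and then $\eta$ small. In the renormalized model the floor is absent, and by (4) the tail bound changes by a factor of at most $d!$. ∎

**Lemma 2.** *There are $\eta,c_0,C>0$ and $m_0$, depending only on $f$ and $U$, with the following property. For all $m\ge m_0$, $M\le n$, $G_0$ with a positive density, and all data,*
$$\Pi\Big\{\|p-f\|_1\le\eta,\ \int_U|p-f|\le\varepsilon\ \Big|\ m,Y_1,\dots,Y_n\Big\}\le\frac C{\min(n,m^d)},$$
*where $\varepsilon=c_0\min\{1,(m^d/n)^{1/2}\}$.*

*Proof.* Take $\eta$ from Lemma 1 applied to $U'$, and let $c_0\le1/2$. Condition on the latent blocks of the observations, as in Lo (1984). Then $w$ is Dirichlet with total parameter $n'=n+M\in[n,2n]$. Write $w=z/\sum_jz_j$, where the $n'z_j$ are independent gamma variables with unit scale. By Chebyshev's inequality, $|\sum_jz_j-1|\le\varepsilon$ except with probability at most $1/(n\varepsilon^2)$. When this inequality and the event in the lemma both hold,
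$$\int_U\Big|\sum_jz_j\phi_j-f\Big|\le2\varepsilon. \tag{9}$$

Let $D_j$ be the ball of radius $R/m$ around $x_j$. By (3) and (4), we can fix $R$ so that, for large $m$ and $x_j\in U'$, we have $D_j\subset U$ and $\int_{D_j}\phi_j\ge3/4$. Lemma 1 and a greedy selection give a set $I$ of $K=\lceil\eta m^d/(4R+1)^d\rceil$ such indices, with disjoint $D_j$ and with $z_j\ge\eta m^{-d}/2$. There are at most $2^{m^d}$ candidates for $I$. Fix one of them.

For real numbers $v_j$, integration over the disjoint balls gives
$$\int_U\Big|\sum_{j\in I}v_j\phi_j\Big|\ge\Big(\frac34-\frac14\Big)\sum_{j\in I}|v_j|.$$
So, given $(z_j)_{j\notin I}$, inequality (9) confines $(z_j)_{j\in I}$ to an $\ell_1$-ball of radius $8\varepsilon$. Its volume is $(16\varepsilon)^K/K!\le(16e\varepsilon/K)^K$.

For all $a,x>0$, the bounds $\Gamma(a)\ge a^{a-1/2}e^{-a}$ and $\log(x/a)\le2(\sqrt{x/a}-1)$ imply
$$x^ae^{-x}/\Gamma(a)\le\sqrt a\,e^{-(\sqrt x-\sqrt a)^2}\le\sqrt x+1.$$
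Hence, whatever its shape parameter, $z_j$ has density at most $C(\sqrt{nm^d}+m^d)$ on $[\eta m^{-d}/2,\infty)$. Summing over $I$, we obtain the probability bound
$$2^{m^d}\{C\varepsilon(\sqrt{n/m^d}+1)\}^K\le2^{m^d}(2Cc_0)^K,$$
with $C$ independent of $c_0$. For small $c_0$ this is at most $2^{-m^d}$. Add $1/(n\varepsilon^2)$ and average over the latent blocks. ∎

To prove the theorem, put $\mu_n=n^{1/(d+1+\tau)}$ and $\delta_n=\mu_n^{-(1+\tau)/2}=(\mu_n^d/n)^{1/2}$. If $m\le\mu_n$, Theorem 1(ii) gives $H(p,f)>c\delta_n$ for all $w$.

Under (Z$_\tau$) we have $\min f=0$, so a ball $U$ as above exists. If $m>\mu_n$, $n$ is large and $c$ is small, the event $H(p,f)\le c\delta_n$ is contained in the event of Lemma 2. Its probability is therefore at most $C\mu_n^{-d}$. Enlarging $C$ covers the remaining values of $n$. ∎

### 3.3 Proof of Theorem 3

*Part (i).* We use the prior mass and testing method of Ghosal et al. (2000). Note that $n\epsilon_n^2\asymp m_n^d\log n$.

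In each case of the statement, Theorem 1(i) gives $p^*=p_{m_n,w^*}$ with $f\le Cp^*$ and $H(p^*,f)\le C\epsilon_n$. On a bounded range of $x\geq0$, both $x\log x-x+1$ and $x\log^2x$ are bounded by a multiple of $(\sqrt x-1)^2$. Hence $\int f\log(f/p^*)$ and $\int f\log^2(f/p^*)$ are $O(\epsilon_n^2)$. By Chebyshev's inequality, $\prod_i(p^*/f)(Y_i)\ge e^{-Cn\epsilon_n^2}$ with $F^n$-probability tending to one.

Let $N$ be the number of blocks when $m=m_n$. Under (P), $a_j\asymp m^{-d}$, because $\operatorname{vol}(B_j\cap\Delta_d)\ge m^{-d}/d!$. Once all $a_j\le1$, the Dirichlet density is at least $\Gamma(M)\prod_ja_j$. The set of $w$ with $w\ge(1-1/n)w^*$ coordinatewise has volume $n^{-(N-1)}/(N-1)!$, and on it $p\ge(1-1/n)p^*$. Together with the lower bound on $\rho(m_n)$, this gives a constant $C_0$ such that
$$\int\prod_{i=1}^n\frac pf(Y_i)\,d\Pi(p)\ge e^{-C_0n\epsilon_n^2} \tag{10}$$
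with $F^n$-probability tending to one. By Fubini's theorem, sets of prior probability at most $e^{-(C_0+1)n\epsilon_n^2}$ then have posterior probability tending to zero.

We use the following consequence of Theorem 7.1 of Ghosal et al. (2000). Suppose that a class of densities has Hellinger $\epsilon$-packing number at most $e^{n\epsilon^2}$, where $n\epsilon^2\to\infty$. For every large $K$ there are tests with error tending to zero under $f$, and error at most $e^{-cK^2n\epsilon^2}$ under each member of the class with $H(p,f)>K\epsilon$. Here $c$ is universal.

Since $H^2(p_{m,w},p_{m,w'})\le\|w-w'\|_1$, the mixtures with $m\le\bar m$ have $(1/n)$-packing number at most $\exp(C\bar m^d\log n)$. Combining the tests with (10), for every sequence $\bar m_n\ge m_n$ and large $C$,
$$\Pi\left\{m\le\bar m_n,\ H(p,f)>C(\bar m_n^d\log n/n)^{1/2}\ \middle|\ Y_1,\dots,Y_n\right\}\to0 \tag{11}$$
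in probability. First take $\bar m_n=m_n\log n$. By (P) and $d\ge2$, the event $m>\bar m_n$ has prior probability at most $e^{-(C_0+1)n\epsilon_n^2}$ for large $n$. So $H(p,f)=o(1)$ with high probability.

Next we show that $m\le C_1m_n$ with high probability. If $f$ is uniform, it is the mixture with $m=1$. The left side of (10) is then at least $\rho(1)$, and the claim follows from $\rho(m>m_n)\to0$.

Otherwise Lemma 1 applies to some ball $U$. With high probability, if $m\ge m_0$, at least $K=\lceil\eta m^d\rceil$ weights are at least $\eta m^{-d}$. For a set $I$ of $K$ indices, the prior expectation of $\prod_{j\in I}w_j$ is
$$\frac{\prod_{j\in I}a_j}{M(M+1)\cdots(M+K-1)}.$$
By Markov's inequality and a union bound, the prior probability given $m$ of having $K$ such weights is at most
$$2^{m^d}C^K/(K-1)!\le\exp(-cm^d\log m)$$
for large $m$. For $m>C_1m_n$ and $C_1$ large, this is at most $e^{-(C_0+1)n\epsilon_n^2}$. The claim follows, and (11) with $\bar m_n=C_1m_n$ completes part (i).

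*Part (ii).* Theorem 1(ii) gives $H^2(p,f)\ge cm^{-\gamma}$. Thus $m\le Cm_n$ implies $H(p,f)\ge c\epsilon_n$, and $H(p,f)\le C\epsilon_n$ implies $m\ge cm_n$. For $m\asymp m_n$ we have $(m^d/n)^{1/2}\asymp\epsilon_n/\sqrt{\log n}$, so Lemma 2 gives the last inequality. ∎

### 3.4 Proof of Theorem 4

Theorem 3 applies with $\alpha=1/2$ and $\tau=0$. We may therefore restrict attention to
$$cm_n\le m\le Cm_n,\qquad H^2(p,f)\le C/m,\qquad n\asymp m^{d+1}\log n. \tag{12}$$
In particular, $n^{-1/2}=o(1/m)$. Order symbols below are meant in probability, under the joint law of the data and a posterior draw. Let $\mathbb F_n$ be the empirical distribution.

The effects to be detected have the same order as $H^2$, so Hellinger contraction alone does not locate them. We use instead two posterior analogues of the gradient conditions satisfied by the maximum likelihood estimator of a mixing distribution (Lindsay, 1983).

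**Lemma 3.** *Assume (P), $n\ge4$ and $m\le n$, and condition on $m$ and the data.*

*(i) Let $t\in(0,1/2]$, and let $v$ be a probability vector with $K$ nonzero entries. With posterior probability at least $1-n^{-2}$,*
$$\mathbb F_n\log(1+t\,p_{m,v}/p)\le2t+CK\log n/n. \tag{13}$$

*(ii) For constants $b_j\in[0,1]$, the posterior second moment of*
$$\sum_jw_jb_j-\mathbb F_n\Big(\sum_jw_jb_j\phi_j/p\Big)$$
*is at most $C/n$.*

*Proof.* (i) Let $I$ be the support of $v$, let $\Lambda(w)=\prod_ip_{m,w}(Y_i)$, and put $(M)_K=\Gamma(M+K)/\Gamma(M)$. Let $w$ follow its prior. Independently, let $\xi$ be supported on $I$, with $((\xi_j)_{j\in I},1-|\xi|)$ Dirichlet$(1,\dots,1,M)$.

By the gamma representation, $W=(1-|\xi|)w+\xi$ is Dirichlet with parameters $a_j+1_I(j)$. Its density with respect to the prior is at most $(M)_K/\prod_Ia_j$. The event
$$tv_j\le\xi_j\le tv_j+1/(nK)\quad\text{for all }j\in I$$
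has probability at least $c(M)_K(nK)^{-K}$, and on it $W\ge(1-2/n)\{(1-t)w+tv\}$ coordinatewise. Therefore
$$c(nK)^{-K}(1-2/n)^n\,E\Lambda((1-t)w+tv)\le\frac{E\Lambda(W)}{(M)_K}\le\frac{E\Lambda(w)}{\prod_Ia_j}.$$
It follows that the posterior mean of $\Lambda((1-t)w+tv)/\Lambda(w)$ is at most $n^{CK}$. Now use Markov's inequality and the bound $1-t+tx\ge e^{-2t}(1+tx)$, valid for $x\ge0$.

(ii) Let $J_i$ be the latent block of $Y_i$, and put $\bar b=n^{-1}\sum_ib_{J_i}$. Given $w$, the variable $\bar b$ has mean $\mathbb F_n(\sum_jw_jb_j\phi_j/p)$ and variance at most $1/n$. Given the $J_i$, the variable $\sum_jw_jb_j$ has mean within $M/n$ of $\bar b$ and variance at most $1/n$. ∎

We also need uniform control of $\mathbb F_n-F$. Consider uniformly bounded functions $g_w$ with $\|g_w-g_{w'}\|_\infty\le n^C\|w-w'\|_1$. They have a $(1/n)$-net in the supremum norm of log-cardinality $O(m^d\log n)$. Bernstein's inequality and a union bound give, simultaneously for the $m$ in (12),
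$$\sup_w|(\mathbb F_n-F)g_w|=O(m^{-1/2}). \tag{14}$$
Suppose in addition that the $g_w$ vanish off $S_d$ and that
$$\|g_w-g_{w'}\|_\infty\le n^C\Big(\sum_{r_j\le2d}|w_j-w_j'|+e^{-cm}\Big).$$
By (5), $p_{m,w}$ satisfies this inequality on $S_d$. The log-cardinality is now $O(m^{d-1}\log n)$ and the variances are $O(1/m)$. The same argument gives
$$\sup_w|(\mathbb F_n-F)g_w|=O(m^{-3/2}). \tag{15}$$

*Step 1: proof of (i).* The upper bound follows from
$$d!\,\lambda\operatorname{vol}(Z)\le P(Z)\le H^2(p,f).$$
For the lower bound, let $v$ be uniform on the $O(m^{d-1})$ blocks of depth at most $d$. By (5), $p_{m,v}\ge c_*m$ on $S_{1/2}$ for some $c_*>0$. Fix an integer $L\geq1$ and put $\theta=2^{-L}$. Apply (13) with $t=\theta/(c_*m)$, and then (15), to get
$$m\int_{S_{1/2}}f\log\Big(1+\frac\theta{p+\theta}\Big)\le C\theta+o(1). \tag{16}$$
In this step $c$ and $C$ do not depend on $L$.

Suppose that $\lambda\le\theta^2/m$, and consider the layers $A_i=S_{2^{-i}}\setminus S_{2^{-i-1}}$, $i=1,\dots,L$. By (7), (8) and (12), for large $n$,
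$$mF(A_i)\ge c2^{-i},\qquad mP(A_i)\le C4^{-i}.$$
Since $f$ is bounded, the mean of $p$ under $F(\cdot\mid A_i)$ is at most $C2^{-i}$. The function $x\mapsto\log\{1+\theta/(x+\theta)\}$ is convex and decreasing. By Jensen's inequality and $\theta\le2^{-i}$, each layer contributes at least
$$c2^{-i}\log\Big(1+\frac\theta{C2^{-i}+\theta}\Big)\ge c\theta$$
to the left side of (16). Hence $cL\theta\le C\theta+o(1)$, which is impossible for a large fixed $L$. This proves (i).

From now on we restrict to $\lambda\ge c/m$, so that $p\ge c/m$ everywhere.

*Step 2: the measure $\nu$ defined by $\nu(g)=\mathbb F_n(g/p)$.* Apply (13) to every unit vector $v$, with $t=m^{-d-1}\asymp\log n/n$. Since $t\phi_j/p\le C$, we get $\max_j\nu(\phi_j)\le C$ with high probability. By (3), for a fixed large $R$, the boundedly many $u_j$ with $x_j$ within $R/m$ of a cell $B_i$ sum to at least $1/2$ on that cell. Therefore
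$$\max_i\nu(B_i)\le Cm^{-d}. \tag{17}$$

We claim that, for every continuous $g$ on $\Delta_d$,
$$\nu(g)=\int_{\Delta_d\setminus Z}g+o(1). \tag{18}$$
For small $\eta>0$, let $E_\eta=\{y:f(y)\ge\eta,\ \min_{i\le d+1}y_i\ge\eta\}$. As $\eta\downarrow0$, the closure of $\Delta_d\setminus(Z\cup E_\eta)$ decreases to a subset of $\partial Z\cup\partial\Delta_d$, which has volume zero. Almost surely no observation lies in $Z$. So (17) gives $\nu(\Delta_d\setminus E_\eta)\le\omega(\eta)+o(1)$, where $\omega(\eta)\to0$. It suffices to prove that $\nu(g1_{E_\eta})=\int_{E_\eta}g+o(1)$ for fixed $\eta$.

Call a point of $E_{\eta/2}$ *bad* if the value of $p$ there lies outside $[\eta/4,2\|f\|_\infty]$. The bad set has volume $o(1)$, because $\|p-f\|_1=o(1)$. Call a cell *good* if the bad points within distance $2/m$ of it have less than half the volume of a ball of radius $1/m$. All but $o(m^d)$ cells are good. By (17), the other cells have total $\nu$-mass $o(1)$.

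Let $y\in E_\eta$ lie in a good cell, with $m$ large. Comparing volumes gives a $z$ with $\|z\|\le1/m$ such that $y+z$ and $y+2z$ lie in $E_{\eta/2}$ and neither is bad. On $\{\min_{i\le d+1}y_i\ge\eta/2\}$, the logarithm of each Dirichlet density $\varphi$ in the mixture has Hessian of norm at most $C_\eta m^2$. Thus $\varphi(y+z)^2\le C_\eta\varphi(y)\varphi(y+2z)$. The Cauchy–Schwarz inequality extends this to
$$p(y+z)^2\le C_\eta\,p(y)\,p(y+2z).$$
Hence $p(y)\ge c_\eta$ for a constant $c_\eta\in(0,\eta]$. Using (14) and $\|p-f\|_1=o(1)$, we obtain
$$\nu(g1_{E_\eta})=\mathbb F_n\frac{g1_{E_\eta}}{p\vee c_\eta}+o(1)=\int_{E_\eta}\frac{gf}{p\vee c_\eta}+o(1)=\int_{E_\eta}g+o(1).$$
This proves (18).

*Step 3: proof of (ii).* Put $\psi(y)=y_{d+1}$ and $b_j=\int\psi u_j/\int u_j$. By (2) and (4), $|b_j-\psi(x_j)|\le C/m$. In particular $b_j\le C/m$ when $\lambda_j>0$, so $\sum_jw_j\lambda_jb_j=O(m^{-2})$. Hence
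$$\int\psi p=\sum_jw_jb_j+d!\,\lambda\int_{\Delta_d}\psi+O(m^{-2}). \tag{19}$$
Let $e_j(y)=m\{b_j-\psi(y)\}$ and $Q=\sum_jw_je_j\kappa u_j/p$. Then $\int Qp=0$ and
$$\frac{\sum_jw_jb_j\phi_j}p=\psi+\frac Qm-\frac{d!\,\lambda\psi}p+\frac{d!\sum_jw_j\lambda_jb_j}p. \tag{20}$$

We show that $\mathbb F_nQ=o(1)$. Let $e_j^R$ be $e_j$ clipped to $[-R,R]$, and define $Q^R$ by replacing $e_j$ with $e_j^R$. Since $|e_j(y)|\le C(1+m\|y-x_j\|)$, bound (2) gives
$$\sup_{m,j}\ m^{-d}\sum_i\ \sup_{B_i\cap\Delta_d}|e_j-e_j^R|\,\kappa u_j=:\omega'(R)\to0\qquad\text{as }R\to\infty.$$
Therefore $\int|Q-Q^R|p\le\omega'(R)$ and, by (17), $\mathbb F_n|Q-Q^R|\le C\omega'(R)$. For fixed $R$ we have $|Q^R|\le R$, and (14) applies to $Q^R$ because $p\ge c/m$. So
$$\mathbb F_nQ^R=\int Q^Rf+o(1)=\int Q^Rp+o(1).$$
Letting $R\to\infty$ gives $\mathbb F_nQ=o(1)$.

Now apply Lemma 3(ii) to (20), using (18) and $\mathbb F_n\psi=\int\psi f+O(n^{-1/2})$. We obtain
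$$\sum_jw_jb_j=\int\psi f-d!\,\lambda\int_{\Delta_d\setminus Z}\psi+o(1/m).$$
Substitution in (19) gives $\int\psi(p-f)=d!\,\lambda\int_Z\psi+o(1/m)$. Since $\lambda\asymp1/m$, this is (ii).

*Step 4: proof of (iii).* Let
$$W=\sum_{r_j<d}w_j,\qquad \pi=\sum_{r_j<d}w_j\kappa u_j/p.$$
Then $0\le\pi\le1$ and $\int\pi p=W-\lambda$. Lemma 3(ii) with $b_j=1\{r_j<d\}$, together with (18), gives
$$W=\mathbb F_n\pi+d!\,\lambda\operatorname{vol}(\Delta_d\setminus Z)+o(1/m).$$
As $\operatorname{vol}(\Delta_d)=1/d!$, it follows that
$$\mathbb F_n\pi-\int\pi p=d!\,\lambda\operatorname{vol}(Z)+o(1/m).$$
By (5) and $p\ge c/m$, the function $\pi$ is exponentially small off $S_d$, and (15) applies to $\pi1_{S_d}$. Hence, with high probability,
$$\int_{S_d}\pi(f-p)=d!\,\lambda\operatorname{vol}(Z)+o(1/m)\ge c/m.$$
Since $0\le\pi\le1$ and $\operatorname{vol}(S_d)\le C/m$, the supremum of $f-p$ over $S_d$ is bounded away from zero. ∎
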